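# Sharp Bounds for Re-calibrating a Cox Model From Summary Statistics When Competing Risks Depend on the Risk Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk model is often carried to a new population by keeping its hazard ratios and adjusting its baseline hazard to published incidence rates and risk factor summaries. Zheng, Zheng and Hsu (2020) developed the theory of such a procedure when competing mortality is unrelated to the risk factors, and studied the remaining case by simulation. We ask how well any procedure can do in that case. We assume a Cox model with known coefficients, a risk score in $[a,b]$, and exact knowledge of the target's marginal hazards and risk factor distribution.

Suppose individual competing hazards lie between given limits. The largest possible cumulative baseline hazard is then attained, at all times at once, by always assigning the upper limit to the survivors at highest risk. The opposite rule gives the smallest value as long as the cumulative hazards it implies at scores $a$ and $b$ differ by at most one. Under this condition we obtain the exact identified interval and minimax error. Examples show that the constant one cannot be increased, and that without the condition the opposite rule can miss the minimum by an arbitrarily large factor. If competing mortality increases with the risk score, no such condition is needed. The existing method with ideal weights then never overstates the cumulative baseline hazard, and its worst-case logarithmic error is exactly twice the minimax error.

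## 1. INTRODUCTION

Decisions about screening and prevention depend on risk estimates that are correct for the population in which they are used. Because incidence varies between populations, a model built in a source cohort usually needs a new baseline hazard before it is applied to a target cohort. Records linking risk factors to outcomes are often unavailable in the target, so since Gail et al. (1989) the baseline has commonly been recovered from aggregate incidence rates.

Zheng, Zheng and Hsu (2020), hereafter ZZH, allow the risk factor distribution to differ between the cohorts. They weight the source sample to match summary statistics from the target, and then match the target's Kaplan–Meier curve $S(t)$. Write $R=\exp(\beta_0^TZ)$ for the risk score. If the weights reproduce the target distribution of $Z$ exactly, their estimator converges to the solution $\Lambda^\dagger(t)$ of

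$$
\mathrm E\exp\{-R\Lambda^\dagger(t)\}=S(t). \tag{1}
$$

Competing events are treated as censoring, and the theory in ZZH assumes that their hazard does not depend on $Z$. However, factors such as obesity affect both cancer incidence and death from other causes. Mortality then changes the composition of the risk set (Vaupel, Manton and Stallard, 1979), and (1) is biased. ZZH recognized this, and found by simulation that the bias was small in a range of realistic settings. This leaves open how large the bias can be, and how much of it better weights or more summaries could remove.

Later work on transport from summaries, such as Sheng, Sun and Huang (2026), addresses covariate shift and sampling error rather than this selection over time. Bounds under dependent censoring go back to Peterson (1976) and Slud and Rubinstein (1983), and were extended to the Cox model by Willems, Beyhum and Van Keilegom (2025). Liu (2026) bounds mean individual hazards under latent heterogeneity. Those results concern quantities that individual records fail to identify. Our parameter is a cause-specific hazard that linked records would identify.

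The closest ideas are the trimming bounds of Horowitz and Manski (1995) and Cross and Manski (2002), and the sensitivity model of Tan (2006). Sharp bounds in Tan's model are attained by a threshold rule (Dorn and Guo, 2023; see Baitairian et al., 2026, for survival outcomes). We borrow both trimming and the threshold rule. The new difficulty is feedback: the unknown baseline hazard itself determines who remains at risk, so a rule that is extreme at each instant need not be extreme over an interval.

In this article we show that, for a bounded risk score, the threshold rule always gives the upper bound, while for the lower bound it is guaranteed only up to a cumulative hazard threshold whose constant we determine exactly. Section 2 defines the model and the bounds, and Section 3 states the results. Section 4 treats absolute risk, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendices.

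## 2. METHODS

### 2.1 Notation and Models

Fix a follow-up period $[0,\tau]$ and constants $0<a<b$. A *population* $P$ consists of a random score $R\in[a,b]$, a baseline hazard $\lambda_0(t)$, and an individual competing hazard $c_t$. The cause-specific hazard of the disease is $\lambda_0(t)R$, and $\Lambda_0(t)=\int_0^t\lambda_0$. In applications $c_t=\lambda_c(t\mid Z)$, but we also allow it to depend on unmeasured variables. All hazards are nonnegative, bounded and jointly measurable.

The risk set at time $t$ is described by the measure

$$
\mu_t(f)=\mathrm E\Big[f\exp\Big\{-R\Lambda_0(t)-\int_0^tc_v\,dv\Big\}\Big],\qquad Y(t)=\mu_t(1).
$$

We write $\mu_t(f;A)$ for $\mu_t(f1_A)$. The *life table* is the pair of marginal cause-specific hazards

$$
\lambda(t)=\lambda_0(t)\mu_t(R)/Y(t),\qquad \lambda_c(t)=\mu_t(c_t)/Y(t). \tag{2}
$$

It determines $Y(t)=\exp\{-\int_0^t(\lambda+\lambda_c)\}$. It also determines the Kaplan–Meier limit $S(t)=e^{-H(t)}$, where $H(t)=\int_0^t\lambda$.

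We take $\beta_0$, the life table and the entire distribution of $Z$ at time zero as known. This includes every possible summary $\mathrm E\{h(Z)\}$. Given bounded measurable functions $0\le c_-\le\lambda_c\le c_+$, a population is *compatible* if it reproduces this information and

$$
c_-(t)\le c_t\le c_+(t). \tag{3}
$$

A convenient choice is $c_-=\lambda_c/\Gamma$ and $c_+=\Gamma\lambda_c$. The assumption of ZZH is the case $\Gamma=1$, for which $\Lambda_0=\Lambda^\dagger$. Let $\mathcal I(t)$ be the set of values of $\Lambda_0(t)$ over compatible populations.

A population is *concordant* if there is a bounded measurable function $\gamma_t(x)\ge0$, nondecreasing in $x$, such that almost surely

$$
(R-x)\{c_t-\gamma_t(x)\}\ge0\quad\text{for all }t\text{ and all }x\in[a,b].
$$

The main example is a competing hazard that is a nondecreasing function of $R$. A population is *discordant* if the reverse inequality holds with $\gamma_t$ nonincreasing.

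### 2.2 Proposed Bounds

Write $R=Q(U)$, where $Q$ is the quantile function of $R$ and $U$ is uniform on $(0,1)$. Put

$$
\pi(t)=\frac{\lambda_c(t)-c_-(t)}{c_+(t)-c_-(t)},
$$

with $0/0=0$. Define $P^+$ by assigning hazard $c_+(t)$ to the fraction $\pi(t)$ of the current risk set with the highest ranks, and $c_-(t)$ to the rest. The probability $\psi_t(u)$ of remaining at risk at rank $u$ then solves

$$
\begin{aligned}
-\partial_t\log\psi_t(u)&=\lambda_0(t)Q(u)+c_-(t)+\{c_+(t)-c_-(t)\}1(u>q_t),\qquad\psi_0=1,\\
\lambda_0(t)&=\lambda(t)\frac{\int_0^1\psi_t}{\int_0^1Q\psi_t},\qquad
\int_{q_t}^1\psi_t=\pi(t)\int_0^1\psi_t .
\end{aligned} \tag{4}
$$

Define $P^-$ in the same way with the lowest ranks in place of the highest. Denote their cumulative baseline hazards by $\Lambda^+$ and $\Lambda^-$. Each is computed by one forward pass through the life table. Appendix A shows that both populations exist, and that both curves can be realized by competing hazards depending on $Z$ alone.

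## 3. IDENTIFICATION RESULTS

We begin with two comparison theorems, which do not require (3). Let $P$ and $\tilde P$ have the same life table. Suppose that competing hazards among survivors are more dispersed in $\tilde P$, in the sense that

$$
\mu_t\{j(c_t)\}\le\tilde\mu_t\{j(\tilde c_t)\}\quad\text{for all }t\text{ and all convex }j. \tag{5}
$$

**Theorem 1.** *Assume a common life table and (5). Suppose $\tilde P$ is concordant, and $\mathrm E\phi(R)\le\mathrm E\phi(\tilde R)$ for every continuous, convex, nonincreasing $\phi$. Then $\Lambda_0(t)\le\tilde\Lambda_0(t)$ for all $t$.*

**Theorem 2.** *Assume a common life table and (5). Suppose $\tilde P$ is discordant, and $\Pr(R\le x)\ge\Pr(\tilde R\le x)$ for all $x$. Then, for all $t$,*

$$
\Lambda_0(t)\ge\min\{\tilde\Lambda_0(t),\,1/(b-a)\}.
$$

The conditions on the scores hold in particular when $R$ and $\tilde R$ have the same distribution. Applying the theorems to $P^+$ and $P^-$ gives the main result.

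For a class of populations, define the *minimax error* as

$$
\inf_{\hat\Lambda}\sup_P\mathrm E\,|\log\{\hat\Lambda/\Lambda_0(t)\}| .
$$

Here $\hat\Lambda$ may use all the information in Section 2.1, together with a sample of any size from a fixed source population.

**Theorem 3.** *Suppose $H(t)>0$.*

*(i) The identified set satisfies*

$$
[\Lambda^-(t),\Lambda^+(t)]\subseteq\mathcal I(t)\subseteq\big[\min\{\Lambda^-(t),1/(b-a)\},\ \Lambda^+(t)\big],
$$

*and the minimax error over compatible populations is at least $\frac12\log\{\Lambda^+(t)/\Lambda^-(t)\}$.*

*(ii) If*

$$
(b-a)\Lambda^-(t)\le1, \tag{6}
$$

*then $\mathcal I(t)=[\Lambda^-(t),\Lambda^+(t)]$, and $\{\Lambda^-(t)\Lambda^+(t)\}^{1/2}$ attains the bound in (i). A sufficient condition for (6) is $(b/a-1)H(t)\le1$.*

*(iii) Among concordant compatible populations, the identified set is $[\Lambda^\dagger(t),\Lambda^+(t)]$, whether or not (6) holds. The minimax error is $\frac12\log\{\Lambda^+(t)/\Lambda^\dagger(t)\}$, and the worst-case error of $\Lambda^\dagger(t)$ is exactly twice this.*

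Thus no choice of weights or of baseline summary statistics can remove the error. In the concordant case, the worst-case error of (1) can be halved and cannot be reduced further.

The comparison theorems also cover incomplete information on the law of $R$ in $[a,b]$. If only $\mathrm ER$ is known, the sharp upper bound is $\Lambda^+$ for the law on $\{a,b\}$ with that mean, since a convex function lies below its chord. If only some quantiles are known, the sharp upper bound is $\Lambda^+$ for the stochastically smallest law with those quantiles. The sharp lower bound is then $\Lambda^-$ for the stochastically largest such law, provided it satisfies (6).

One might expect condition (6) to be an artifact of the proof. The next result shows that it is not.

**Theorem 4.** *There are examples with a three-valued risk score having the following properties.*

*(i) For any $\varepsilon>0$, with $c_-=0$ and $c_+=1$, one can have $(b-a)\Lambda^-(\tau)\le1+\varepsilon$ and $\inf\mathcal I(\tau)<\Lambda^-(\tau)$. Hence the constant $1$ in Theorem 2 and in (6) is best possible.*

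*(ii) For any $\Gamma>1$ and $K>1$, with $c_-=\lambda_c/\Gamma$ and $c_+=\Gamma\lambda_c$, one can have $\Lambda^-(\tau)>K\inf\mathcal I(\tau)$.*

The reason is that a small baseline hazard must be offset by high scores in the risk set. Sparing the highest scores from competing events helps at first, but the disease soon removes those individuals. Sparing intermediate scores can help for longer.

Finally, we drop (3). Define

$$
\begin{aligned}
N^+(v,y)&=\max_{a\le x\le b}\big[xy-\mathrm E\{(x-R)_+e^{-vR}\}\big],\\
N^-(v,y)&=\min_{a\le x\le b}\big[xy+\mathrm E\{(R-x)_+e^{-vR}\}\big],
\end{aligned}
$$

and let $\Lambda_\infty^\pm$ solve the scalar equations

$$
\frac{d}{dt}\Lambda_\infty^\pm(t)=\frac{\lambda(t)Y(t)}{N^\pm\{\Lambda_\infty^\pm(t),Y(t)\}},\qquad\Lambda_\infty^\pm(0)=0. \tag{7}
$$

**Theorem 5.** *Every population with the given life table and score distribution satisfies $\Lambda_\infty^-(t)\le\Lambda_0(t)\le\Lambda_\infty^+(t)$. Every value strictly between these bounds is attained by such a population whose competing hazard has the Cox form $\lambda_{0c}(t)\exp(\kappa\beta_0^TZ)$ for some real $\kappa$.*

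Consequently, assuming a Cox model with unknown coefficients for the competing event does not narrow these bounds.

## 4. ABSOLUTE RISK

For a profile $z$ with score $r$, the absolute risk of disease during $[0,t]$ is $\mathcal R_r\{\Lambda_0,\lambda_c(\cdot\mid z)\}$, where

$$
\mathcal R_r(\Lambda,c)=\int_0^t\exp\Big(-\int_0^vc\Big)\,d\{1-e^{-r\Lambda(v)}\}.
$$

This functional is nonincreasing in $c$. Integration by parts shows that it is nondecreasing in the curve $\Lambda$. Therefore the absolute risk in a compatible population is at most $\mathcal R_r(\Lambda^+,c_-)$. Under (6), it is at least $\mathcal R_r(\Lambda^-,c_+)$.

Each of the curves $\Lambda^\pm$ is attained by a single population. Both risk bounds are therefore attained at any profile of probability zero, whose competing hazard can be changed without affecting the life table. At other profiles they may be conservative.

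An overall calibration check cannot detect the bias. By (1),

$$
\mathrm E\,\mathcal R_R(\Lambda^\dagger,\lambda_c)=\int_0^t\lambda(v)Y(v)\,dv,
$$

which is the true cumulative incidence in every compatible population.

## 5. NUMERICAL EXAMPLES

The hazard ratios in the colorectal cancer model of ZZH (their Table 3) give

$$
b/a=\frac{1.24\times1.39}{0.79\times0.83\times0.76\times0.94\times0.87}\approx4.23 .
$$

Condition (6) therefore holds whenever $1-S(t)\le0.26$. The five-year rates they report are below 1%.

To illustrate the size of the bounds, let $R$ equal $1$ or $4$ with equal probabilities. Take constant marginal hazards with $\exp(-\lambda_c\tau)=2/3$, take limits $\lambda_c/\Gamma$ and $\Gamma\lambda_c$, and let $\lambda\to0$.

Put $g=(3/2)^{1-1/\Gamma}$. In $P^\pm$, the share of the spared group grows exponentially from $1/2$ to $g/2$. For the values tabulated below it stays under $1-\pi=\Gamma/(\Gamma+1)$, so the whole group has hazard $c_-$ throughout. Integrating (2) gives

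$$
\frac{\Lambda^-(\tau)}{\Lambda^\dagger(\tau)}\to\frac{5}{2\log g}\log\frac{5g}{2+3g},\qquad
\frac{\Lambda^+(\tau)}{\Lambda^\dagger(\tau)}\to\frac{5}{8\log g}\log\frac{5g}{8-3g}.
$$

Equation (7) gives the same expressions with $g=3/2$.

| $\Gamma$ | Lower ratio | Upper ratio | Minimax error |
|---|---|---|---|
| 1.5 | 0.960 | 1.045 | 0.043 |
| 2 | 0.940 | 1.072 | 0.065 |
| 3 | 0.921 | 1.101 | 0.090 |
| No limits | 0.882 | 1.175 | 0.143 |

In this setting, moderate dependence produces only modest bias, in line with the simulations of ZZH.

There is no such guarantee uniformly in $b/a$. Let $R=b$ with probability $p\in(0,1)$, and $R=1$ otherwise. Suppose competing events occur first, with any hazard ratio above one for the high-risk group, and reduce its share to $p'<p$. Let the disease then occur with $1-S(\tau)=p''\in(p',p)$. From $(1-p')e^{-\Lambda_0(\tau)}\le S(\tau)$ and from (1),

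$$
\Lambda_0(\tau)\ge\log\frac{1-p'}{1-p''},\qquad\Lambda^\dagger(\tau)\le\frac1b\log\frac{p}{p-p''}.
$$

Their ratio is unbounded as $b\to\infty$, however rare the two events are.

## 6. DISCUSSION

When competing mortality depends on the risk factors, re-calibration has an error that persists with unlimited source data and complete knowledge of the target's baseline covariate distribution. The curves $\Lambda^\pm$ quantify this error and can be reported beside a re-calibrated model as a sensitivity analysis. Covariate-dependent censoring is covered by including its hazard in $c_t$.

We have treated the summaries as exact and the cohort as followed from a common origin. Sampling error and delayed entry are not addressed. When (6) fails, we bound the lower endpoint under (3) but do not determine it. The constant in (6) is optimal over the family (3), although a larger constant may be valid for a particular fixed $\Gamma$.

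## APPENDIX A: Construction of $P^+$ and $P^-$

We treat $P^+$; the argument for $P^-$ is symmetric.

*Existence.* Regard (4) as an equation for $B_t=-\log\psi_t$ in $L^1(0,1)$. Its right side takes values in $[0,C]$, where $C=\sup_t\{b\lambda(t)/a+c_+(t)\}$. On the closed set $\{0\le B\le C\tau\}$ we have $\psi\ge e^{-C\tau}$. Hence $\lambda_0$ and $q$ are Lipschitz functions of $B\in L^1$ on this set, uniformly in $t$.

Since $\|1(\cdot>q)-1(\cdot>q')\|_1=|q-q'|$, the right side of (4) is Lipschitz as a map into $L^1$. Picard iteration stays in the closed set and gives a unique solution. By construction, this solution satisfies (2) and (3).

*Concordance and dispersion.* The population is concordant with $\gamma_t(x)=c_-(t)$ for $x\le Q(q_t)$ and $\gamma_t(x)=c_+(t)$ otherwise. Among laws on $[c_-,c_+]$ with mean $\lambda_c$, the law supported on the endpoints maximizes the expectation of every convex function. Thus (5) holds for every compatible $P$ when $\tilde P=P^\pm$.

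*Realization on $Z$.* By randomizing within atoms of $R$, construct $U$ jointly with $Z$ so that $R=Q(U)$. Set

$$
\lambda_c(t\mid Z)=\frac{\mathrm E\{c_t\exp(-\int_0^tc_v\,dv)\mid Z\}}{\mathrm E\{\exp(-\int_0^tc_v\,dv)\mid Z\}}.
$$

The survival function of this hazard is the denominator. The substitution therefore leaves $\mu_t$ unchanged on functions of $Z$, and so preserves the life table. As a conditional weighted average, it also preserves (3) and concordance or discordance.

## APPENDIX B: Proof of Theorem 1

Consider a hybrid risk set with the competing hazards of $P$ and the baseline of $\tilde P$:

$$
\rho_t(f)=\mu_t\big[f\,e^{-D(t)R}\big],\qquad D=\tilde\Lambda_0-\Lambda_0 .
$$

Let $\Phi$ be the class of continuous, convex, nonincreasing functions from $[a,b]$ to $[0,1]$. Put

$$
d(t)=\sup_{\phi\in\Phi}\big[\rho_t\{\phi(R)\}-\tilde\mu_t\{\phi(\tilde R)\}\big].
$$

This function is nonnegative and Lipschitz. We show that it vanishes.

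Choose $C>0$ bounding $c_t$, $\tilde c_t$ and the function $\gamma_t$ associated with $\tilde P$. Write $\omega_t=C-c_t$ and $\tilde\omega_t=C-\tilde c_t$.

*Step 1.* We claim that, for all $\phi\in\Phi$,

$$
\rho_t\{\omega_t\phi(R)\}-\tilde\mu_t\{\tilde\omega_t\phi(\tilde R)\}\le2C\,d(t). \tag{8}
$$

By uniform approximation we may take $\phi$ strictly decreasing. Suppress $t$ from the notation. Define $k$ on $[0,1]$ by $k(0)=0$ and

$$
k'(y)=\begin{cases}0,&y<\phi(b),\\ C-\gamma\{\phi^{-1}(y)\},&\phi(b)\le y\le\phi(a),\\ C,&y>\phi(a).\end{cases}
$$

Then $k$ is convex and nondecreasing, and $k\circ\phi/C\in\Phi$. Let $k^*(w)=\max_{0\le y\le1}\{wy-k(y)\}$, which is convex.

Concordance gives $k'(y)\le\tilde\omega$ for $y<\phi(\tilde R)$, and $k'(y)\ge\tilde\omega$ for $y>\phi(\tilde R)$. Hence the maximum defining $k^*(\tilde\omega)$ is attained at $y=\phi(\tilde R)$. By (5),

$$
\mu\{k^*(\omega)\}\le\tilde\mu\{k^*(\tilde\omega)\}=\tilde\mu(\tilde\omega\phi)-\tilde\mu(k\circ\phi). \tag{9}
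$$

If $D\ge0$, use $wy\le k(y)+k^*(w)$ together with $k(\theta y)\le\theta k(y)$ for $0\le\theta\le1$:

$$
\rho(\omega\phi)\le\mu\{k(\phi e^{-DR})\}+\mu\{k^*(\omega)\}\le\rho(k\circ\phi)+\mu\{k^*(\omega)\}.
$$

If $D<0$, then $\rho-\mu$ is a positive measure. Its mass is $\rho(1)-\tilde\mu(1)\le d$, so

$$
\rho(\omega\phi)\le Cd+\mu(\omega\phi)\le Cd+\rho(k\circ\phi)+\mu\{k^*(\omega)\}.
$$

In either case, (9) and the inequality $\rho(k\circ\phi)-\tilde\mu(k\circ\phi)\le Cd$ give (8).

*Step 2.* For $\phi\in\Phi$ and $v\le t$, put $\phi_{v,t}(r)=\phi(r)\exp[-r\{\tilde\Lambda_0(t)-\tilde\Lambda_0(v)\}]$. This belongs to $\Phi$, because $\Phi$ is closed under products. The identity

$$
e^{-\int_0^tc}=e^{-Ct}+\int_0^te^{-C(t-v)}\omega_v\,e^{-\int_0^vc}\,dv
$$

implies

$$
\rho_t(\phi)=e^{-Ct}\,\mathrm E\phi_{0,t}(R)+\int_0^te^{-C(t-v)}\rho_v(\omega_v\phi_{v,t})\,dv .
$$

The same formula holds for $\tilde\mu_t$, with $\tilde R$ and $\tilde\omega$. Subtract the two formulas, and apply (8) and the assumption on the scores. This gives $d(t)\le2C\int_0^td(v)\,dv$, so $d\equiv0$ by Gronwall's inequality.

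Taking $\phi=1$ now yields $\mu_t\{e^{-D(t)R}\}\le\tilde\mu_t(1)=\mu_t(1)$. Therefore $D(t)\ge0$. ∎

## APPENDIX C: Proof of Theorem 2

We use an adjoint equation, as is standard in optimal control. The threshold enters in proving that its solution is nonnegative. First fix $T\le\tau$ with $(b-a)\tilde\Lambda_0(T)<1$, and put

$$
D=\Lambda_0-\tilde\Lambda_0,\qquad
\Delta_t(x)=\mu_t(R\le x)-\tilde\mu_t(\tilde R\le x),\qquad
M_t(x)=\mu_t(R;R\le x).
$$

Then $\Delta_0\ge0$, $\Delta_t(b)=0$ and $M_t(b)\ge aY(\tau)>0$. Time derivatives below hold almost everywhere.

*Step 1: a linear inequality.* Let $x$ not be an atom of $\tilde R$, and write $\gamma=\gamma_t(x)$. By (5) and discordance,

$$
\mu_t(c_t-\gamma;R\le x)\le\mu_t\{(c_t-\gamma)_+\}\le\tilde\mu_t\{(\tilde c_t-\gamma)_+\}=\tilde\mu_t(\tilde c_t-\gamma;\tilde R\le x).
$$

Integration by parts gives $M_t(x)-\tilde\mu_t(\tilde R;\tilde R\le x)=x\Delta_t(x)-\int_a^x\Delta_t$. Differentiating $\Delta_t(x)$ therefore yields

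$$
\partial_t\Delta_t(x)\ge-\{\tilde\lambda_0x+\gamma_t(x)\}\Delta_t(x)+\tilde\lambda_0\int_a^x\Delta_t-D'M_t(x). \tag{10}
$$

The two populations have the same incidence, so $\lambda_0\mu_t(R)=\tilde\lambda_0\tilde\mu_t(\tilde R)$. Equivalently,

$$
D'M_t(b)=\tilde\lambda_0\int_a^b\Delta_t. \tag{11}
$$

*Step 2: the adjoint.* Define

$$
\alpha_t(s)=\frac{1+\int_a^bs(y)\{M_t(b)-M_t(y)\}\,dy}{M_t(b)},
$$

which is positive when $s\ge0$. Suppose a bounded function $s_t(x)\ge0$ solves

$$
\partial_ts_t(x)=\gamma_t(x)s_t(x)+\tilde\lambda_0\Big\{xs_t(x)+\int_a^xs_t-\alpha_t(s_t)\Big\},\qquad s_T=0. \tag{12}
$$

By (10), (12) and Fubini's theorem, and then by (11),

$$
\frac d{dt}\int_a^bs_t\Delta_t\ \ge\ \tilde\lambda_0\Big\{\int_a^bs_t-\alpha_t(s_t)\Big\}\int_a^b\Delta_t-D'\int_a^bs_tM_t\ =\ -D' .
$$

Integrating over $[0,T]$ gives $D(T)\ge\int_a^bs_0\Delta_0\ge0$.

*Step 3: a nonnegative solution of (12).* Put $V_t=\tilde\Lambda_0(T)-\tilde\Lambda_0(t)$ and

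$$
w_t(x)=\{1-V_t(x-a)\}e^{-V_tx}.
$$

By the choice of $T$, the function $w_t$ is bounded below by a positive constant and is nonincreasing in $x$. Since $\int_a^xw_t=(x-a)e^{-V_tx}$, we have $\partial_tw_t=\tilde\lambda_0(xw_t+\int_a^xw_t)$.

Choose $C\ge\sup\gamma$. The substitution $s_t=w_t\zeta_t$ turns (12) into

$$
\zeta_t=\int_t^Te^{-C(v-t)}\mathcal A_v\zeta_v\,dv, \tag{13}
$$

where

$$
(\mathcal A_t\zeta)(x)=\{C-\gamma_t(x)\}\zeta(x)+\frac{\tilde\lambda_0(t)}{w_t(x)}\Big[\alpha_t(w_t\zeta)+\int_a^xw_t(y)\{\zeta(x)-\zeta(y)\}\,dy\Big].
$$

Suppose $\zeta$ is nonnegative and nondecreasing. Then the expression in square brackets is also nonnegative and nondecreasing in $x$. The same is true of $C-\gamma_t$ and $1/w_t$. Hence $\mathcal A_t$ preserves the cone of nonnegative nondecreasing functions.

The maps $\mathcal A_t$ are affine, with uniformly bounded constant and linear parts in the supremum norm. Picard iteration of (13), started at zero, therefore converges uniformly to a solution in this cone. This supplies the function required in Step 2.

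*Step 4: later times.* If $(b-a)\tilde\Lambda_0(t)\ge1$, let $t_1\le t$ be the first time at which equality holds. By continuity and monotonicity, $\Lambda_0(t)\ge\Lambda_0(t_1)\ge1/(b-a)$. ∎

## APPENDIX D: Proof of Theorem 3

The outer inclusion in (i) follows from Theorems 1 and 2 with $\tilde P=P^\pm$, using Appendix A.

For the inner inclusion, replace $c_\pm$ by $\lambda_c+\theta(c_\pm-\lambda_c)$ with $0\le\theta\le1$, keeping $\pi$ unchanged. The resulting populations $P_\theta^\pm$ are compatible. The right side of (4) is Lipschitz in $\theta$, so their cumulative baseline hazards vary continuously with $\theta$. They equal $\Lambda^\dagger$ at $\theta=0$ and $\Lambda^\pm$ at $\theta=1$. The intermediate value theorem gives the inclusion.

Under (6) the inner and outer intervals agree. The sufficient condition in (ii) follows from $\lambda_0\le\lambda/a$.

For (iii), let $\tilde P$ be any concordant compatible population. Apply Theorem 1 with $P$ having $c_t=\lambda_c(t)$, for which (5) is Jensen's inequality. This gives $\tilde\Lambda_0\ge\Lambda^\dagger$. The concordant populations $P_\theta^+$ attain every value in $[\Lambda^\dagger(t),\Lambda^+(t)]$.

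Finally, an estimator has the same distribution under all compatible populations. If $0<L_1\le L_2$ are attainable values, the triangle inequality shows that its worst-case error is at least $\frac12\log(L_2/L_1)$. When the identified set is $[L_1,L_2]$, the geometric mean attains this bound, and the endpoint $L_1$ has worst-case error $\log(L_2/L_1)$. ∎

## APPENDIX E: Proof of Theorem 4

Let $R$ take finitely many values, and call the proportion of the risk set with a given score its *share*. In $P^-$, the lowest scores, of total share $G$, experience competing events at rate $\min\{c_+G,\ \lambda_c-c_-(1-G)\}$ per unit of the risk set. The shares therefore solve a closed Lipschitz system of differential equations.

By uniqueness, a compatible population has baseline $\Lambda^-$ whenever, at each time, its competing hazard equals $c_+$ below some score and $c_-$ above that score. In each example, population I has this form, and population II has the same life table and score distribution. Follow-up consists of four periods. In periods 1 and 3, $\lambda=0$. In periods 2 and 4, $\lambda=1$ and $\lambda_c=0$.

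*Part (i).* Put $h=1+\varepsilon/2$, $a=1$ and $b=2$. Let $R$ take the values $1$, $1+1/h$ and $2$ with probabilities $1-2\eta$, $\eta$ and $\eta$. Fix $A>1$ and take $\eta$ small.

1. For one unit of time, one rare score has competing hazard $0$ and the other scores have hazard $1$. Population I spares the score $2$, and population II spares $1+1/h$. The life tables agree. The spared share becomes $e\eta+O(\eta^2)$, and the other rare share becomes $\eta+O(\eta^2)$.
2. The second period has length $h$.
3. For time $2\log A$, let $\lambda_c=1/2$, with all competing events occurring at score $1$. This respects (3) for small $\eta$, and multiplies both rare shares by $A$.
4. The last period has length $h'=A^{-1/2}$.

In periods 2 and 4, the share $p_x$ of a rare score $1+x$ satisfies $p_x'=-xp_x+O(\eta^2)$. In the same periods, $\lambda_0=1-\sum_xxp_x+O(\eta^2)$. Writing $p_x^{(1)}$ for the shares after period 1, we obtain

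$$
\Lambda_0(\tau)=h+h'-\sum_xp_x^{(1)}J(x)+O(\eta^2),\qquad
J(x)=1-e^{-hx}+Ae^{-hx}(1-e^{-h'x}).
$$

Consequently,

$$
\Lambda_0^{\rm I}(\tau)-\Lambda_0^{\rm II}(\tau)=(e-1)\eta\{J(1/h)-J(1)\}+O(\eta^2).
$$

As $A\to\infty$, $A^{-1/2}J(x)\to xe^{-hx}$, whose unique maximum is at $x=1/h<1$. Choose $A$ so large that $J(1/h)>J(1)$ and $h'\le\varepsilon/2$, and then choose $\eta$ small. This gives

$$
\Lambda_0^{\rm II}(\tau)<\Lambda^-(\tau)\le h+h'\le1+\varepsilon .
$$

*Part (ii).* Fix $A\ge e$ and $M>2A$. Put

$$
\rho=e(1-e^{-1/M}),\qquad\delta=A(1-e^{-1/M})<1/2 .
$$

Let $R$ take the values $1<M<b$. Give $b$ probability $\Gamma/(\Gamma+1)$, and let the odds of $M$ against $1$ be $\rho'\in(0,\rho)$.

In period 1, let $\lambda_c=1$ for time $\log(\rho/\rho')/(\Gamma-1)$. The competing hazards at scores $(1,M)$ are $(\Gamma,\Gamma)$ in population I and $(\Gamma,1)$ in population II. The hazard at $b$ is then $1-(\Gamma-1)G/p_b$, where $G$ is the total share with hazard $\Gamma$ and $p_b$ is the share of $b$. The ratio $G/p_b$ starts at or below $1/\Gamma$ and decreases, so (3) holds. At the end of the period, score $1$ has the same share $l$ in both populations. The odds of $M$ against $1$ are $o=\rho'$ in I and $o=\rho$ in II.

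Period 2 has length $-\log l$. The increment $v$ of $\Lambda_0$ over this period solves

$$
e^{-v}+o\,e^{-Mv}+o_b\,e^{-bv}=1,
$$

where $o_b$ is the odds of $b$ against $1$ after period 1 and does not depend on the value of $b$. The three terms are the new shares.

As $b\to\infty$, $v$ decreases to the positive root of $e^{-v}+oe^{-Mv}=1$, and the share of $b$ tends to zero. In population II the root is $1/M$, so the share of $M$ tends to $\delta/A$. In population I, the root and the share of $M$ both tend to zero when we next let $\rho'\to0$.

In period 3, let $\lambda_c=1$ for time $(\log A)/(1-1/\Gamma)$. Give scores $M$ and $b$ the hazard $1/\Gamma$, and let (2) determine the hazard at score $1$. This multiplies the shares of $M$ and $b$ by $A$. Near the limits just described their total stays below $1/2<\Gamma/(\Gamma+1)$, so (3) holds.

Period 4 has length $-\log(1-\delta)$. In the same iterated limit,

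$$
\Lambda_0^{\rm I}(\tau)\to-\log(1-\delta),\qquad\Lambda_0^{\rm II}(\tau)\to1/M+v_M,
$$

where $(1-\delta)(1-e^{-v_M})=\delta e^{-Mv_M}$.

Now let $M\to\infty$. Then $M\delta\to A$ and $Mv_M\to w$, where $we^w=A$ and hence $w\le\log A$. The ratio $\Lambda_0^{\rm I}(\tau)/\Lambda_0^{\rm II}(\tau)$ can therefore be made arbitrarily close to $A/(1+w)\ge A/(1+\log A)$. This exceeds $K$ for large $A$. ∎

## APPENDIX F: Proof of Theorem 5

Both functions $N^\pm(v,y)$ are at least $ay$ and are uniformly Lipschitz in $v\ge0$. Thus (7) has unique solutions.

For every $x$ we have $\mu_t(R)=xY(t)+\mu_t(R-x)$. Also $\mu_t(f)\le\mathrm E\{fe^{-\Lambda_0(t)R}\}$ for $f\ge0$. It follows that

$$
N^+\{\Lambda_0(t),Y(t)\}\le\mu_t(R)\le N^-\{\Lambda_0(t),Y(t)\}.
$$

Since $\lambda_0=\lambda Y/\mu_t(R)$, the comparison principle for scalar differential equations gives the stated bounds.

For sharpness, take $c_t=\lambda_{0c}(t)R^\kappa$, and write $\Lambda_{0c}(t)=\int_0^t\lambda_{0c}$. Equations (2) become

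$$
\Lambda_0'=\lambda\,\mu_t(1)/\mu_t(R),\qquad\Lambda_{0c}'=\lambda_c\,\mu_t(1)/\mu_t(R^\kappa).
$$

The right sides are smooth in $(\Lambda_0,\Lambda_{0c},\kappa)$ and bounded for bounded $\kappa$. Hence there is a unique solution on $[0,\tau]$, and it is continuous in $\kappa$.

Let $\kappa>1$. If $\Lambda_{0c}(t)=0$, the choice $x=b$ shows that $\mu_t(R)=N^+$. Otherwise put $x=\Lambda_{0c}(t)^{-1/\kappa}$ and $z=|\log(r/x)|$. Then, for $r\in[a,b]$,

$$
|r-x|\,\big|e^{-(r/x)^\kappa}-1(r<x)\big|\le bze^{z}e^{-\kappa z}\le\frac{b}{\kappa-1}.
$$

Therefore

$$
\mu_t(R)\le\big[xY(t)-\mathrm E\{(x-R)_+e^{-\Lambda_0(t)R}\}\big]+\frac b{\kappa-1}.
$$

As a function of $x$, the bracket increases for $x<a$. It is nonincreasing for $x>b$, because $Y(t)\le\mathrm Ee^{-\Lambda_0(t)R}$. It is thus at most $N^+$ even when $x\notin[a,b]$. We conclude that, uniformly in $t$,

$$
0\le\mu_t(R)-N^+\{\Lambda_0(t),Y(t)\}\le b/(\kappa-1).
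$$

Gronwall's inequality gives $\Lambda_0\to\Lambda_\infty^+$ as $\kappa\to\infty$.

For $\kappa<-1$, the same calculation with $1(r>x)$ gives $0\le N^--\mu_t(R)\le b/(|\kappa|-1)$. Hence $\Lambda_0\to\Lambda_\infty^-$ as $\kappa\to-\infty$. Continuity in $\kappa$ completes the proof. ∎

## REFERENCES

Baitairian, J.-B., Sebastien, B., Jreich, R., Katsahian, S., and Guilloux, A. (2026). Doubly valid and doubly sharp sensitivity analysis to unobserved confounding for survival outcomes. arXiv:2609.18713.

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica*, 70, 357–368.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118, 2645–2657.

Gail, M. H. et al. (1989). Projecting individualized probabilities of developing breast cancer for white females who are being examined annually. *Journal of the National Cancer Institute*, 81, 1879–1886.

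Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*, 63, 281–302.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. *Proceedings of the National Academy of Sciences*, 73, 11–13.

Sheng, Y., Sun, Y., and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.

Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika*, 70, 643–649.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 1619–1637.

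Vaupel, J. W., Manton, K. G., and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography*, 16, 439–454.

Willems, I., Beyhum, J., and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

Zheng, J., Zheng, Y., and Hsu, L. (2020). Risk projection for time-to-event outcome leveraging summary statistics with source individual-level data. arXiv:2003.01850.
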